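# Submodular maximization with several budgets per bin: the exact threshold for identical bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of packing elements into bins so as to maximize a monotone submodular function of the packed elements. Each bin has its own budget for each of $d$ resources, where $d$ is fixed and the number of bins is part of the input. There are no opening costs and no shared budget.

For identical bins we determine the best approximation ratio for every $d$. It is $1-1/e$ if $d\le 2$, and it is
$$1-e^{-e/(e+1)}\approx 0.5186$$
if $d\ge 3$. Randomized polynomial-time algorithms come within any $\epsilon>0$ of these ratios. Exceeding them by a constant is NP-hard, already for coverage functions.

When costs and budgets depend on the bin, we obtain $1-e^{-e/(e+1)}-\epsilon$ for explicit coverage functions, which is again tight for $d\ge3$, and $0.514$ for all monotone submodular functions. Finally, for identical bins, enlarging the budgets by a factor $1+\epsilon$ restores the ratio $1-1/e-\epsilon$ for every fixed $d$.

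## 1 Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint within a factor $1-1/e$ [18], and this is best possible even for maximum coverage, unless P = NP [9]. The same ratio, up to an arbitrarily small loss, has been reached for increasingly rich budget constraints: one bin with one budget [21], one bin with a fixed number of budgets [17], and any number of bins with one budget each, when the cost of an element does not depend on the bin [6, 20].

Cellinese, D'Angelo, Monaco and Velaj [2] studied a model in which the cost of an element depends on the bin that receives it, and all bins draw on one shared budget. They ended by asking about the case in which each bin has a budget of its own.

We consider this question for bins with $d$ budgets each and no opening costs. We call the problem *Vector Budgeted Submodular Maximization* (VBSM). With identical bins it is the common generalization of the problem of [17] and the uniform case of [6, 20]. It models, for example, placing services on servers with limited memory, processing power and bandwidth, so as to reach as many users as possible.

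Since both special cases admit the ratio $1-1/e-\epsilon$, one might expect the same of their combination. We show that this is true for two resources and false for three.

The obstacle is that a large element can leave room only for one family of small elements. Choosing within that family is a coverage problem of its own. Suppose that a typical bin of the optimum earns $\lambda$ from large elements and $1$ from small ones. An algorithm that imitates this bin earns $\lambda+1-1/e$. Alternatively, it can give up the large elements and mix small elements from many families, which earns $1$. The better choice always recovers a fraction
$$\alpha:=\frac{e}{e+1}=\min_{\lambda\ge0}\frac{\max\{\lambda+1-1/e,\ 1\}}{\lambda+1}$$
of the value of the bin. We prove that, for $d\ge3$, this trade-off is exactly what limits polynomial-time algorithms.

### 1.1 Our results

In Section 3 we give a greedy algorithm with ratio $1-e^{-\alpha}-\epsilon$ for identical bins and any fixed $d$. In Section 4 we prove that ratio $1-e^{-\alpha}+\epsilon$ is NP-hard for $d=3$. In Section 5 we obtain $1-1/e-\epsilon$ for identical bins and $d=2$. Together with [9], these results give our main theorem.

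**Theorem 1.** *Fix $d$, and let $\rho_d=1-1/e$ for $d\le2$ and $\rho_d=1-e^{-e/(e+1)}$ for $d\ge3$. For every fixed $\epsilon>0$, VBSM with identical bins has a randomized polynomial-time $(\rho_d-\epsilon)$-approximation in the value oracle model. Approximating it within $\rho_d+\epsilon$ is NP-hard, even for explicit coverage functions.*

In Section 6 we let costs and budgets depend on the bin. For explicit coverage functions we still obtain $1-e^{-\alpha}-\epsilon$. For arbitrary monotone submodular functions we obtain $0.514$. We do not claim that this last ratio is tight, but for $d\ge3$ it is within $0.005$ of the hardness bound.

In Section 7 we give two bi-criterion results for identical bins, one with larger budgets and one with more bins.

### 1.2 Related work

For $d\ge2$ and an unbounded number of bins, the best ratio that we know to follow from earlier work is $1-e^{-(1-1/e)}-\epsilon\approx0.468$. It comes from using the single-bin algorithm of [17] as an approximate oracle in the greedy algorithm [15] or in the continuous greedy algorithm [1]. The same constant is a hardness bound for adaptive seeding with knapsack constraints [19], where bins have opening costs. Our reduction also nests one coverage loss inside another.

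The closest work is that of Fairstein, Kulik, Naor, Raz and Shachnai [6] and of Sun, Zhang and Zhang [20], who treat $d=1$. Section 5 builds on a reduction in [6], which treats sets of large elements as single items and pools the capacity for small ones. It also uses linear grouping [12]. The ratio $1-1/e-\epsilon$ extends to a fixed number of multiple knapsack constraints [7]. There each constraint is met by a separate packing, whereas here one packing must respect all the resources.

For linear objectives, VBSM is a separable assignment problem and admits ratio $1-1/e-\epsilon$ [14]. A better ratio is known for two resources and identical bins [5]. Coverage with one budget per group and an overall budget is studied in [3, 8], and submodular assignment with random arrivals in [16].

We borrow three further ideas. The lists in Section 3 are modelled on the $\alpha$-lists of [2]. The repair step in Section 6 is a contention resolution argument in the sense of [4]. The exponential averaging of marginal values in that section comes from non-oblivious local search [13] and its gradient version [22].

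## 2 Preliminaries

An instance consists of a set $X$ of $n$ elements, a set $S$ of $m$ bins, costs $c(s,x)\in\mathbb Q_{\ge0}^d$ written in binary, and a value oracle for a monotone submodular function $f:2^X\to\mathbb R_{\ge0}$. We scale the costs so that every budget is $1$. Vectors are compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

A set $T$ *fits* in bin $s$ if $c(s,T):=\sum_{x\in T}c(s,x)\le\mathbf 1$. A *packing* gives each bin a set that fits, and its value is $f$ of the union. Repeated elements can be deleted without changing the value. We fix an optimal packing $(X_s^*)_{s\in S}$ with disjoint sets and value $\mathrm{OPT}$. The bins are *identical* if $c(s,x)=c(x)$ for all $s$.

We delete elements that fit nowhere. Elements with cost vector zero in some bin are packed at the outset and absorbed into $f$. We write $f(B\mid A)=f(A\cup B)-f(A)$. An *explicit coverage function* is given by a list of weighted points and the points covered by each element. Its value is the total weight covered.

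Throughout, $\epsilon$ is small, $1/\epsilon$ is an integer, and the constants hidden in $O(\epsilon)$ depend only on $d$. The theorems follow by rescaling $\epsilon$. Ratios of randomized algorithms are in expectation.

**Theorem 2 (Kulik, Shachnai and Tamir [17]).** *For every fixed $\epsilon>0$, maximizing a nonnegative monotone submodular function under a fixed number of knapsack constraints has a randomized polynomial-time $(1-1/e-\epsilon)$-approximation.*

This settles VBSM when $m$ is bounded by a constant: make one copy of each element per bin and impose $md$ constraints. We may therefore assume that $m$ exceeds any given constant.

**Lemma 3.** *If a random set $R\subseteq O$ contains each element of $O$ with probability at least $p$, then $\mathbb E f(R)\ge p f(O)$.*

*Proof.* Order $O$, and let $O_{<x}$ be the set of elements before $x$. Submodularity gives $f(R)\ge f(\emptyset)+\sum_{x\in R}f(x\mid O_{<x})$. Take expectations. ∎

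Let $\delta=\epsilon^3/(4d)$ and $K=d/(\epsilon\delta)$. A *core* of bin $s$ is a set $L$ of at most $K$ elements that fits in $s$. Its *residual* is $r(s,L)=\mathbf 1-c(s,L)$. The next lemma is used in Sections 5–7.

**Lemma 4.** *There are cores $L_s$ and sets $Q_s$ such that*

- *$c(s,Q_s)\le r(s,L_s)$, and $c(s,x)\le\delta\, r(s,L_s)$ for all $x\in Q_s$;*
- *the set $O'=\bigcup_s(L_s\cup Q_s)$ has $f(O')\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Remove $1/\epsilon$ successive blocks from $X_s^*$. To form a block, take for each resource in turn the $1/\delta$ remaining elements that are most expensive in that resource, or all of them if fewer remain. Let $Q_s$ be what is left. Discard one block uniformly at random, and let $L_s$ be the union of the others.

For $x\in Q_s$, the discarded block costs at least $c(s,x)/\delta$ in every resource. This block and $Q_s$ both fit within $r(s,L_s)$, which gives the first claim. By Lemma 3, some choice of the discarded blocks satisfies the second. ∎

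## 3 Greedy algorithm

In this section the bins are identical and $m\ge1/\epsilon$. Given $A\subseteq X$, a random family $\mathcal L$ of sets that each fit in a bin is a *$\gamma$-list for $A$* if
$$\mathbb E\max_{T\in\mathcal L}f(T\mid A)\ \ge\ \frac{\gamma}{m}\,\bigl(\mathrm{OPT}-f(A)\bigr).$$
The benchmark is the missing value per bin, rather than the value of the best single bin. This is what allows $\gamma>1-1/e$.

**Algorithm 1.**

1. Set $A=\emptyset$.
2. For each bin in turn, build the lists $\mathcal L_1,\mathcal L_2$ described below for the function $g=f(\cdot\mid A)$. Put into the bin a set $T\in\mathcal L_1\cup\mathcal L_2$ that maximizes $g(T)$, and add $T$ to $A$.

The *size* of $x$ is $|x|=\|c(x)\|_\infty$. Its *shape* $\sigma(x)$ is the vector $c(x)/|x|$ with each coordinate rounded up to a multiple of $\epsilon$. Thus
$$c(x)\le|x|\,\sigma(x)\le c(x)+\epsilon|x|\mathbf 1.\tag{1}$$
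There are at most $D=(1+1/\epsilon)^d$ shapes. Let $\theta=\epsilon/(2D)$. An element is *large* if $|x|>\theta$ and *small* otherwise. A bin holds at most $d/\theta$ large elements.

**The list $\mathcal L_1$.** For every set $H$ of large elements that fits in a bin, apply Theorem 2 to $g(\cdot\mid H)$ with budgets $\mathbf 1-c(H)$. Add the union of $H$ and the output to the list.

**The list $\mathcal L_2$.** For every vector $(w_\sigma)$ of multiples of $\theta$ in $[0,d]$, start with $T=\emptyset$ and process the shapes in turn. For shape $\sigma$, repeatedly add an unchosen small element of that shape that maximizes $g(x\mid T)/|x|$. Stop when the chosen elements of that sh shape have total size at least $w_\sigma$, or when none is left. If the final set $T$ fits in a bin, add it to the list.

Both lists are computed in polynomial time. For the analysis, let $H_s$ and $R_s$ be the large and the small elements of $X_s^*$. Let $H^*=\bigcup_sH_s$ and $R^*=\bigcup_sR_s$, and put
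$$\Delta=g(H^*\cup R^*)\ge\mathrm{OPT}-f(A),\qquad F=g(R^*\mid H^*)\le\min\{\Delta,\,g(R^*)\}.$$

**Lemma 5.** $\mathbb E\max_{T\in\mathcal L_1}g(T)\ge\bigl(\Delta-(1/e+\epsilon)F\bigr)/m$.

*Proof.* The set built from $H_s$ has expected value at least $g(H_s)+(1-1/e-\epsilon)\,g(R_s\mid H_s)$. By submodularity, $\sum_sg(H_s)\ge g(H^*)=\Delta-F$ and $\sum_sg(R_s\mid H_s)\ge F$. Average over $s$. ∎

**Lemma 6.** *Let $\eta=(d+1)\epsilon$. Some $T\in\mathcal L_2$ has $g(T)\ge(1-\eta)F/(m+1)$.*

*Proof.* Let $R^\sigma$ consist of the elements of $R^*$ of shape $\sigma$, and let $W_\sigma$ be their total size. Since $c(R^*)\le m\mathbf 1$, we have $\sum_\sigma W_\sigma\le dm$. Then (1) gives $\sum_\sigma W_\sigma\sigma\le(1+d\epsilon)m\mathbf 1$.

Consider the run in which $w_\sigma$ is $(1-\eta)W_\sigma/m$ rounded up to a multiple of $\theta$. Its output fits, because
$$c(T)\le\sum_\sigma(w_\sigma+\theta)\sigma\le\bigl((1-\eta)(1+d\epsilon)+2\theta D\bigr)\mathbf 1\le\mathbf 1.$$

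Suppose that $R^\sigma\not\subseteq T$. Then the phase of $\sigma$ added total size at least $w_\sigma$. Each element added in that phase had marginal value per unit size at least
$$\max_{x\in R^\sigma\setminus T}\frac{g(x\mid T)}{|x|}\ \ge\ \frac{g(R^\sigma\mid T)}{W_\sigma}.$$
So the phase gained at least $(1-\eta)\,g(R^\sigma\mid T)/m$. This bound is trivial when $R^\sigma\subseteq T$. Summing over the shapes gives $g(T)\ge(1-\eta)\bigl(g(R^*)-g(T)\bigr)/m$, and the lemma follows. ∎

**Theorem 7.** *For every fixed $d$ and $\epsilon>0$, VBSM with identical bins has a randomized polynomial-time $(1-e^{-\alpha}-\epsilon)$-approximation.*

*Proof.* Combine Lemmas 5 and 6 with weights $\alpha$ and $1-\alpha=\alpha/e$. Since $m\ge1/\epsilon$ and $F\le\Delta$, the terms in $F$ cancel up to $O(\epsilon)\Delta/m$. Hence $\mathcal L_1\cup\mathcal L_2$ is a $\gamma$-list with $\gamma=\alpha-O(\epsilon)$. By induction, after $M$ iterations,
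$$\mathrm{OPT}-\mathbb Ef(A)\le(1-\gamma/m)^M\,\mathrm{OPT}\le e^{-\gamma M/m}\,\mathrm{OPT}.\tag{2}$$
Take $M=m$. ∎

## 4 Hardness for three resources

We use the following form of Feige's theorem.

**Theorem 8 (Feige [9]; see Feige, Lovász and Tetali [10]).** *Fix $\epsilon>0$. Given subsets $A_1,\dots,A_N$ of a set $U$ and an integer $k$, it is NP-hard to distinguish between these cases:*

- *(Yes) some $k$ of the sets cover $U$;*
- *(No) for every $\ell\ge0$, any $\ell$ of the sets leave at least a fraction $e^{-\ell/k}-\epsilon$ of $U$ uncovered.*

The statement in [10] has $(1-1/k)^\ell$ in place of $e^{-\ell/k}$, and it applies to $\ell\le c_0k$ for an arbitrary constant $c_0$. The form above follows. Indeed, $k$ may be assumed to exceed any constant, and the claim is vacuous for $\ell>k\ln(1/\epsilon)$.

We build an instance with $m=k$ identical bins. Fix a rational $\lambda\in[1/e-\epsilon,\,1/e]$. The points are those of $U$, each of weight $\lambda/|U|$, and those of $U\times U$, each of weight $1/|U|^2$. The total weight is $1+\lambda$.

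Let $B=k+2$. For $i,j\in\{1,\dots,N\}$ we create the following elements.

| Element | Covers | Resource 1 | Resource 2 | Resource 3 |
|---|---|---|---|---|
| heavy $h_j$ | $A_j$ | $1-B^{-j}$ | $1-B^{j-N-1}$ | $0$ |
| light $x_{j,i}$, of family $j$ | $A_j\times A_i$ | $B^{-j}/k$ | $B^{j-N-1}/k$ | $1/k$ |

All numbers have polynomially many bits.

**Lemma 9.** *A bin holds at most one heavy element and at most $k$ light ones. If it holds $h_j$, then all its light elements belong to family $j$.*

*Proof.* Each heavy element uses more than half of resource 1, and resource 3 bounds the number of light elements. The residual of $h_j$ in the first two resources is $(B^{-j},B^{j-N-1})$. Since $B>k$, a light element of family $j'$ exceeds the first coordinate if $j'<j$ and the second if $j'>j$. ∎

We state the next theorem with a parameter $\beta$ for use in Section 7.

**Theorem 10.** *Fix $\beta\ge1$ and $\epsilon>0$. For identical bins, $d=3$ and an explicit coverage function, it is NP-hard to distinguish between these cases:*

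- *some packing into $m$ bins covers all the points;*
- *every packing into at most $\beta m$ bins covers at most a fraction $1-e^{-\alpha\beta}+\epsilon$ of the weight.*

*Proof.* In the Yes case, let $J^*$ index a cover by $k$ sets. For each $j\in J^*$, fill one bin with $h_j$ and the elements $x_{j,i}$ for $i\in J^*$. Each bin costs exactly $\mathbf 1$, and all points are covered.

In the No case, consider a packing into at most $\beta k$ bins, of which $qk$ contain a heavy element. The uncovered fraction of $U$ is at least $e^{-q}-\epsilon$.

Let $kz_j$ be the number of packed light elements of family $j$. The function $1-e^{-z}$ is subadditive, so we can bound $\sum_j(1-e^{-z_j})$ bin by bin. By Lemma 9, a bin with a heavy element contributes at most $1-1/e$, and any other bin contributes at most $1$. Therefore
$$\frac1k\sum_j(1-e^{-z_j})\le q(1-1/e)+(\beta-q)=\beta-\frac qe.\tag{3}$$

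For $u\in U$, put $z(u)=\sum_{j:\,u\in A_j}z_j$. The covered part of the row $\{u\}\times U$ is a union of at most $kz(u)$ of the sets $A_i$. So at least a fraction $e^{-z(u)}-\epsilon$ of this row is uncovered.

To average over the rows, we use the No case once more. Let $J$ contain each $j$ independently with probability $1-e^{-z_j}$. Then $e^{-z(u)}$ is the probability that the sets indexed by $J$ miss $u$. By Jensen's inequality and (3),
$$\frac1{|U|}\sum_{u\in U}e^{-z(u)}\ \ge\ \mathbb E\,e^{-|J|/k}-\epsilon\ \ge\ e^{-(\beta-q/e)}-\epsilon.$$

Hence the uncovered fraction of the total weight is at least
$$\frac{\lambda e^{-q}+e^{-(\beta-q/e)}}{1+\lambda}-2\epsilon\ \ge\ \exp\Bigl(-\frac{\lambda q+\beta-q/e}{1+\lambda}\Bigr)-2\epsilon\ \ge\ e^{-\beta/(1+\lambda)}-2\epsilon.$$
Here we used Jensen's inequality and then $\lambda\le1/e$. Since $1/(1+\lambda)\le\alpha+\epsilon$, the theorem follows by rescaling $\epsilon$. ∎

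Adding unused resources extends the result to every $d\ge3$.

## 5 A particular case: two resources

In this section the bins are identical. The reduction above uses two resources to separate the families and a third to limit how many light elements share a bin. With only two resources, we show that the small elements of a near-optimal packing can be collected into a constant number of pools.

A *layout* is a list of *boxes* $b_1,\dots,b_T\in[0,1]^d$ with positive integer multiplicities $m_1,\dots,m_T$. A set *conforms* to the layout if it is the union, over $t$, of

- at most $m_t$ cores $L$, each with $c(L)+b_t\le\mathbf 1$, and
- a *pool* of total cost at most $m_tb_t$, each of whose elements costs at most $2\delta b_t$.

The next lemma holds for every $d$.

**Lemma 11.** *Suppose that $T$ is bounded by a constant, $m\ge T/\epsilon$, and $\sum_tm_t\le(1+5\epsilon)m$. Given the layout, we can compute in polynomial time a packing into $m$ bins whose expected value is at least $(1-1/e-O(\epsilon))f(O)$ for every conforming set $O$.*

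*Proof.* Create an item $(t,L)$ for each core allowed with box $t$, and an item $(t,x)$ for each element allowed in pool $t$. The value of a set of items is $f$ of the union of their contents, which is monotone and submodular. Conformity amounts to $T(d+1)$ knapsack constraints, so Theorem 2 applies.

We next split each selected pool $Q$ into $k=\lceil m_t/(1-2d\delta)\rceil$ parts, each of cost at most $b_t$. We maintain the invariant $c(Q)\le k(1-2d\delta)b_t$. If $k=1$, the whole of $Q$ is the last part. Otherwise, compute a vertex of
$$\Bigl\{y\in[0,1]^Q:\ \sum_{x\in Q}y_x\,c(x)=c(Q)/k\Bigr\}.$$
It has at most $d$ fractional coordinates. Its support therefore costs at least $c(Q)/k$ and at most $c(Q)/k+2d\delta b_t\le b_t$. Remove the support as one part and decrease $k$ by one. The invariant is preserved.

Give each part its own bin, and add the selected cores of box $t$ to distinct bins among these. In total we use at most $(1+5\epsilon)m/(1-2d\delta)+T=(1+O(\epsilon))m$ bins. If there are more than $m$, keep $m$ of them at random and apply Lemma 3. ∎

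**Lemma 12.** *For $d=2$ there is a constant $T_0=T_0(\epsilon)$ such that the set $O'$ of Lemma 4 conforms to a layout with at most $T_0$ boxes and total multiplicity at most $(1+3\epsilon)m+2T_0$. Every coordinate of every box is either zero or a coordinate of the residual of a core.*

*Proof.* Write $r_s=r(s,L_s)$. Call bin $s$ *tight* if $r_s\le\epsilon\mathbf 1$. For every other bin, choose a resource $\ell$ with $r_{s,\ell}>\epsilon$. Assign the bin to class $(\ell,i)$, where $(1+\epsilon)^{-i-1}<r_{s,\ell}\le(1+\epsilon)^{-i}$. There are at most $C=2\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$ classes.

Consider a class with $m'$ bins. Sort it by nonincreasing residual in the other resource. Cut it into at most $1/\epsilon$ consecutive groups $G_1,G_2,\dots$ of $\lceil\epsilon m'\rceil$ bins each, the last possibly smaller. Let $b_j$ be the coordinatewise minimum of $r_s$ over $G_j$. Then
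$$b_j\le r_s\quad(s\in G_j),\qquad r_s\le(1+\epsilon)b_j\quad(s\in G_{j+1}).$$
So the box $b_j$, with multiplicity $\lceil(1+\epsilon)|G_j|\rceil$, accommodates the cores of $G_j$ and a pool formed by the sets $Q_s$ for $s\in G_{j+1}$.

The cores of the tight bins go with the box $0$, whose multiplicity is the number of tight bins. It remains to place the sets $Q_s$ of the tight bins and of the first groups. Their total cost is at most $(2\epsilon m+C)\mathbf 1$. They form the pool of the box $\mathbf 1$, which is the residual of the empty core, with multiplicity $\lceil2\epsilon m\rceil+C$. The lemma holds with $T_0=C/\epsilon+2$. ∎

**Theorem 13.** *For $d\le2$ and every fixed $\epsilon>0$, VBSM with identical bins has a randomized polynomial-time $(1-1/e-\epsilon)$-approximation.*

*Proof.* We may assume that $d=2$ and $m\ge T_0/\epsilon$. There are polynomially many layouts of the form given by Lemma 12. Apply Lemma 11 to each of them and return the best packing. ∎

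Theorems 7, 10 and 13, together with the hardness of maximum coverage [9], prove Theorem 1.

## 6 The general case: bin-dependent costs

When costs depend on the bin, small elements from different optimal bins can no longer be mixed. Instead, we compute a distribution over cores for each bin, and we mix the small elements associated with its different cores.

We give every bin its own copy of each element that fits in it. We extend $f$ to copies by ignoring repetitions, which preserves monotonicity and submodularity. For a vector $y\ge0$, let $\mathrm{Po}(y)$ contain each $x$ independently with probability $1-e^{-y_x}$. Real parameters are computed to polynomially many bits, and the resulting error is absorbed in $\epsilon$.

For a core $L$ of $s$, let $P_{s,L}$ be the polytope of vectors $y$, indexed by the copies in bin $s$, such that
$$0\le y_x\le1,\qquad \sum_xy_x\,c(s,x)\le r(s,L),\qquad y_x=0\ \text{ unless }\ c(s,x)\le\delta\,r(s,L).$$
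A *plan* consists of a distribution $\pi_s$ over the cores of each bin $s$ and a vector $y_{s,L}\in P_{s,L}$ for every core. We put $\bar y_s=\sum_L\pi_{s,L}\,y_{s,L}$, which lies in $P_{s,\emptyset}$.

**Algorithm 2** (rounding a plan with parameter $\tau$). Do the following independently for each bin $s$.

1. With probability $\tau$, draw $L\sim\pi_s$ and set $y=y_{s,L}$. Otherwise set $L=\emptyset$ and $y=\bar y_s$.
2. Draw $\mathrm{Po}(y)$. The *tentative set* of the bin is $L\cup\mathrm{Po}(y)$.
3. Keep each element of $\mathrm{Po}(y)$ independently with probability $1-\epsilon$, obtaining $R_s$. Output $L\cup R_s$ if $c(s,R_s)\le r(s,L)$, and output $L$ otherwise.

**Lemma 14.** *The output is a packing. Its expected value is at least $(1-\epsilon)^2$ times that of the union of the tentative sets.*

*Proof.* Feasibility is immediate. Condition on Step 1, let $\Lambda$ be the union of the chosen cores, and let $R=\bigcup_sR_s$. By Lemma 3, passing from the tentative sets to $\Lambda\cup R$ retains at least a fraction $1-\epsilon$ of the expected value.

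For a copy $x$ in bin $s$, let $E_x$ be the event $c(s,R_s\setminus\{x\})\le(1-\delta)r$, where $r=r(s,L)$. In resource $\ell$ this cost has mean at most $(1-\epsilon)r_\ell$ and variance at most $\delta r_\ell^2$. Chebyshev's inequality gives $\Pr[E_x]\ge1-4d\delta/\epsilon^2=1-\epsilon$.

If $x\in R$ and $E_x$ holds, then $x$ is output. So, for any fixed order of the copies, the output has value at least
$$f(\Lambda)+\sum_x\mathbf 1[x\in R]\ \mathbf 1[E_x]\ f(x\mid\Lambda\cup R_{<x}).$$
The last two factors of each term are nonincreasing functions of $R\setminus\{x\}$, which is independent of the first factor. By Harris' inequality, the expectation is at least $(1-\epsilon)\,\mathbb Ef(\Lambda\cup R)$. ∎

### 6.1 Coverage functions

**Theorem 15.** *For every fixed $d$ and $\epsilon>0$, VBSM with an explicit coverage function has a randomized polynomial-time $(1-e^{-\alpha}-\epsilon)$-approximation.*

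*Proof.* For a point $u$ of weight $\omega_u$, define
$$a_{s,L,u}=\min\Bigl\{1,\ \mathbf 1[L\text{ covers }u]+\sum_{x\text{ covers }u}y_{s,L,x}\Bigr\},\qquad a_{s,u}=\sum_L\pi_{s,L}\,a_{s,L,u}.$$
Compute a plan that maximizes $\sum_u\omega_u\min\{1,\sum_sa_{s,u}\}$. In the variables $\pi_{s,L}$ and $\pi_{s,L}y_{s,L}$, this is a linear program of polynomial size. By Lemma 4 its value is at least $(1-\epsilon)\mathrm{OPT}$. Run Algorithm 2 with $\tau=\alpha$.

Fix $s$ and $u$. Write $a_{s,u}=b+w$, where $b$ is the probability that $L\sim\pi_s$ covers $u$. Since $1-e^{-z}\ge(1-1/e)\min\{1,z\}$, the tentative set of $s$ covers $u$ with probability at least $\alpha b+\psi(w)$, where
$$\psi(w)=\alpha(1-1/e)\,w+(1-\alpha)(1-e^{-w}).$$
Using $1-\alpha=\alpha/e$, Jensen's inequality and $1/e\le\alpha$, we get
$$\psi'(w)=\alpha\Bigl(1-\frac1e+\frac{e^{-w}}e\Bigr)\ge\alpha e^{-w/e}\ge\alpha e^{-\alpha w}.$$
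Hence $\psi(w)\ge1-e^{-\alpha w}$, and so $\alpha b+\psi(w)\ge1-e^{-\alpha a_{s,u}}$.

The bins are independent. Therefore $u$ is tentatively covered with probability at least
$$1-e^{-\alpha\sum_sa_{s,u}}\ \ge\ (1-e^{-\alpha})\min\Bigl\{1,\sum_sa_{s,u}\Bigr\}.$$
Lemma 14 completes the proof. ∎

### 6.2 Arbitrary monotone submodular functions

We now run Algorithm 2 with the parameter $\tau\approx0.72168$ defined by
$$e^{1-\tau}=1-\tau+\tau e^{1/e}.\tag{4}$$
It satisfies $1-e^{-\tau}>0.514$. To analyze a plan, we interpolate between the empty set and the tentative sets.

Put $t_1=\tau-1+1/e$. By (4), $e^{-t_1}=\tau+(1-\tau)e^{-1/e}\in(\tau,1)$. For $t\in[0,\tau]$ define
$$\zeta(t)=1-\tau e^{\max\{t_1-t,\,0\}},\qquad \kappa(t)=\frac{\tau\max\{t-t_1,\,0\}}{1-1/e},\qquad \mu(t)=t+\ln\frac{\zeta(t)}{\zeta(0)}.$$
These functions are nondecreasing, with $0<\zeta(t)\le1-\tau$ and $\kappa(t)\le t$. Moreover $\zeta(0)=(1-\tau)e^{t_1-1/e}$, so
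$$\zeta(\tau)=1-\tau,\qquad\kappa(\tau)=\tau,\qquad\mu(\tau)=1.$$
For $t\ne t_1$ they satisfy
$$\zeta'+(1-1/e)\kappa'=1-\zeta,\qquad\zeta\mu'=\zeta+\zeta'.\tag{5}$$

Independently for each bin, draw $L\sim\pi_s$ and let
$$Z_s(t)=\begin{cases}\mathrm{Po}(\mu(t)\,\bar y_s)&\text{with probability }\zeta(t),\\ L\cup\mathrm{Po}(y_{s,L})&\text{with probability }\kappa(t),\\ L&\text{with probability }t-\kappa(t),\\ \emptyset&\text{otherwise.}\end{cases}$$
Then $Z_s(\tau)$ is distributed as the tentative set of $s$. Let $V(t)=\mathbb Ef\bigl(\bigcup_sZ_s(t)\bigr)$.

Fix $s$ and $t\ne t_1$. Let $g(A)=\mathbb Ef\bigl(A\cup\bigcup_{s'\ne s}Z_{s'}(t)\bigr)$ and $M=\mathrm{Po}(\mu(t)\bar y_s)$. For a random set $Y$, let $\nabla(Y)$ be the vector with entries $\mathbb E\,g(x\mid Y)$. Differentiating the inclusion probabilities gives, for any fixed set $A$,
$$\frac{d}{dv}\,\mathbb E\,g\bigl(A\cup\mathrm{Po}(vy)\bigr)=\bigl\langle y,\nabla(A\cup\mathrm{Po}(vy))\bigr\rangle.\tag{6}$$

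For each core $L$ of $s$, with $y=y_{s,L}$, define
$$\Gamma_{s,L}(t)=g(L\mid\emptyset)+\kappa'\,\mathbb E\,g(\mathrm{Po}(y)\mid L)+\zeta'\,\mathbb E\,g(M\mid\emptyset)+\zeta\mu'\,\langle y,\nabla(M)\rangle,$$
$$w_{s,L}(t)=\zeta\mu'\,\nabla(M)+\kappa'\int_0^1e^{v-1}\,\nabla(L\cup\mathrm{Po}(vy))\,dv.$$
By the product rule and (6),
$$V'(t)=\sum_s\sum_L\pi_{s,L}\,\Gamma_{s,L}(t).\tag{7}$$

**Lemma 16.** *For every core $L$ of $s$ and every set $Q$ of copies in bin $s$,*
$$\mathbb E\,g(L\cup Q\mid Z_s(t))\le\Gamma_{s,L}(t)+\langle\mathbf 1_Q-y_{s,L},\,w_{s,L}(t)\rangle.$$

*Proof.* Write $y=y_{s,L}$. Replacing $Z_s(t)$ by $\emptyset$ in all but its first case can only increase the left side. By submodularity, the left side is thus at most
$$g(L\mid\emptyset)+(1-\zeta)\,g(Q\mid L)+\zeta\,\langle\mathbf 1_Q,\nabla(M)\rangle.\tag{8}$$

We bound $g(Q\mid L)$ in two ways. First,
$$g(Q\mid L)\le g(Q\mid\emptyset)\le\mathbb E\,g(M\mid\emptyset)+\langle\mathbf 1_Q,\nabla(M)\rangle.\tag{9}$$
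Second, let $h(v)=\mathbb E\,g(\mathrm{Po}(vy)\mid L)$. Monotonicity, submodularity and (6) give
$$g(Q\mid L)\le h(v)+h'(v)+\langle\mathbf 1_Q-y,\nabla(L\cup\mathrm{Po}(vy))\rangle.$$
Multiplying by $e^{v-1}$ and integrating over $[0,1]$ yields
$$(1-1/e)\,g(Q\mid L)\le h(1)+\int_0^1e^{v-1}\langle\mathbf 1_Q-y,\nabla(L\cup\mathrm{Po}(vy))\rangle\,dv.\tag{10}$$

By the first identity in (5), the middle term of (8) is bounded by $\zeta'$ times (9) plus $\kappa'$ times (10). By the second identity, the total coefficient of $\langle\mathbf 1_Q,\nabla(M)\rangle$ is then $\zeta\mu'$. This is the claimed bound. ∎

**Theorem 17.** *For every fixed $d$, VBSM has a randomized polynomial-time $0.514$-approximation in the value oracle model.*

*Proof.* Let $L_s,Q_s,O'$ be as in Lemma 4. By submodularity, $f(O')-V(t)$ is at most the sum over $s$ of the left sides in Lemma 16, taken with $L=L_s$ and $Q=Q_s$.

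For a function $\phi$ of $t$, write $\hat\phi=\int_0^\tau e^{t-\tau}\phi(t)\,dt$. Apply Lemma 16, add and subtract (7), and integrate. Since $\int_0^\tau e^{t-\tau}(V+V')\,dt\le V(\tau)$, every plan satisfies
$$(1-e^{-\tau})f(O')\le V(\tau)+\sum_s\Bigl(\hat\Gamma_{s,L_s}-\sum_L\pi_{s,L}\hat\Gamma_{s,L}\Bigr)+\sum_s\bigl\langle\mathbf 1_{Q_s}-y_{s,L_s},\,\hat w_{s,L_s}\bigr\rangle.\tag{11}$$

We make the $2m$ error terms small by online projected gradient ascent [23]. On a compact convex set of diameter at most $R$, and with payoff vectors $v_i$ of norm at most $G$, this method produces points $p_1,\dots,p_I$ such that $\sum_i\langle p-p_i,v_i\rangle=O(RG\sqrt I)$ for every point $p$ of the set.

Run one copy of the method for each $\pi_s$ and one for each $y_{s,L}\in P_{s,L}$. In every round their points form a plan. As payoff vectors, use unbiased estimates of $(\hat\Gamma_{s,L})_L$ and of $\hat w_{s,L}$ for that plan. We obtain them by sampling $t$, $v$ and the random sets in the definitions.

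All dimensions and diameters are polynomial. Every entry of every estimate is $O(nf(X))$, and $f(X)\le n\,\mathrm{OPT}$. Also $\mathbf 1_{Q_s}\in P_{s,L_s}$. So, for a polynomial number $I$ of rounds, the error terms in (11) have expected average at most $\epsilon\,\mathrm{OPT}$ in total.

Apply Algorithm 2 to the plan of a uniformly random round. By Lemma 14 the ratio is $1-e^{-\tau}-O(\epsilon)$, which exceeds $0.514$ for small $\epsilon$. ∎

## 7 Bi-criterion approximation algorithms

We return to identical bins and allow extra resources, while still comparing with the original optimum. The reduction of Section 4 relies on exponentially small residuals. The first result shows that the drop at three resources disappears once the budgets have any constant slack.

**Theorem 18.** *Fix $d$ and $\epsilon>0$, and let the bins be identical. In randomized polynomial time we can fill $m$ bins, each to cost at most $(1+\epsilon)\mathbf 1$, with expected value at least $(1-1/e-\epsilon)\mathrm{OPT}$.*

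*Proof.* In the definition of conformity, relax the condition on cores to $c(L)+b_t\le(1+\epsilon)\mathbf 1$. The proof of Lemma 11 is unchanged, and it now produces bins of cost at most $(1+\epsilon)\mathbf 1$.

Round each residual $r(s,L_s)$ of Lemma 4 up to a vector of multiples of $\epsilon$. Use the resulting vectors as boxes, each with multiplicity equal to the number of bins rounded to it. Then $O'$ conforms to a layout with at most $(1+1/\epsilon)^d$ boxes and total multiplicity $m$. Enumerate the multiplicities and apply Lemma 11. ∎

Extra bins, in contrast, leave the constant $\alpha$ in the exponent.

**Theorem 19.** *Fix $d\ge3$, $\beta\ge1$ and $\epsilon>0$. Let the bins be identical, and let $m$ exceed a sufficiently large constant. Using $\lfloor\beta m\rfloor$ bins, the ratio $1-e^{-\alpha\beta}-\epsilon$ can be achieved in randomized polynomial time, and the ratio $1-e^{-\alpha\beta}+\epsilon$ is NP-hard.*

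*Proof.* Use (2) with $M=\lfloor\beta m\rfloor$ for the algorithm, and Theorem 10 for the hardness. ∎

## 8 Conclusion

We determined the approximability of monotone submodular maximization over identical bins with any fixed number of budgets. A second resource leaves the threshold at $1-1/e$. A third lowers it to $1-e^{-e/(e+1)}$, and further resources do not lower it again. For explicit coverage functions and $d\ge3$, the threshold stays the same when costs and budgets depend on the bin.

For arbitrary monotone submodular functions with bin-dependent costs and $d\ge3$, a gap remains between $0.514$ and $0.5186\ldots$. An improved hardness bound there would separate coverage functions from general submodular functions, as was done for a cardinality constraint in [11]. Other directions are non-monotone objectives and a shared budget imposed on top of the individual ones.
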